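# Convergence of Modulus-Type Inner Outer CGLS Iterations for Nonnegative Least Squares Problems of Arbitrary Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** For nonnegative constrained least squares (NNLS) problems, the modulus-type inner outer iteration of Zheng, Hayami and Yin is known to converge when the matrix $A$ has full column rank and the inner tolerance lies below a bound that vanishes with the smallest singular value. We remove both restrictions, in exact arithmetic, when the inner solver is CGLS started from zero and preconditioned by the parameter matrix $\Omega$ (plain CGLS if $\Omega=\omega I$). Let $L\ge\|A\Omega^{-1/2}\|_2^2$. If $L<3$, the iterates converge to a solution for any positive numbers of inner steps. If $L\ge3$, the constant relative residual tolerance $1/(3(1+L)^2)$ suffices. The order $L^{-2}$ is optimal, since for large $L$ the method can cycle with tolerance $(2+\epsilon)L^{-2}$. Under either sufficient condition the objective errors are summable. The convergence is R-linear if, in addition, the columns with positive Lagrange multiplier are linearly independent, and it can be sublinear otherwise.

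**Key words.** nonnegative least squares, rank deficiency, modulus method, CGLS method, inexact Peaceman–Rachford splitting

**AMS subject classifications.** 65F10, 65F20, 65K05, 90C33

## 1. Introduction

Let $A\in\mathbf R^{m\times n}$ and $b\in\mathbf R^m$, with no restriction on $m$, $n$ or the rank of $A$. We study the NNLS problem

$$\min_{x\ge0}\ f(x),\qquad f(x)=\tfrac12\|Ax-b\|_2^2. \tag{1.1}$$

The substitution $x=z+|z|$ turns its optimality conditions into an equation for a free vector $z$. This idea goes back to van Bokhoven [18] and was developed by Dong and Jiang [6] and Bai [2]; see [11] for a recent survey. Zheng, Hayami and Yin [19] applied it to (1.1). Given a positive diagonal matrix $\Omega$, their method sets $z^{k+1}=z^k+w^k$, where $w^k$ is a CGLS approximation to the solution of

$$(\Omega+A^TA)w=s^k,\qquad s^k=A^T(b-Ax^k)+\Omega(|z^k|-z^k). \tag{1.2}$$

Their main theorem [19, Theorem 3.1] gives convergence when $A$ has full column rank and the relative residual in (1.2) is small enough. For $\Omega=\omega I$, let $\ell$ and $L$ be the smallest and largest eigenvalues of $A^TA/\omega$. Their admissible tolerance is then below $2\ell/(1+L)$, so it degenerates for ill-conditioned matrices. They also observed convergence on rank-deficient problems with the tolerances $10^{-2}/k$, and noted that their theory does not explain it.

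With exact inner solves the method is a Peaceman–Rachford splitting [13], and inexact splitting methods have been widely studied. For example, Eckstein and Bertsekas [7] allow summable errors. Eckstein and Yao [8] and Alves et al. [1] allow relative errors by adding an extragradient or projection correction. Liu, Xu and Yin [14] allow a fixed number of inner steps in a primal-dual method. However, these outer iterations are damped or otherwise different from the one in [19]. For the undamped method with exact steps, Chen et al. [3] prove ergodic convergence without strong convexity. When one term is smooth, Davis and Yin [5] prove square summability of the gradient errors for exact steps, but their best-iterate objective bound [5, Theorem 3.1] requires damping. We know of no convergence result for the undamped, uncorrected method with a constant relative tolerance in the absence of strong convexity.

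In fact, no such result holds for arbitrary inner solvers (Theorem 4.2). In this paper we use the special form of the CGLS residual to prove one for CGLS, started from zero and preconditioned by $\Omega$. Let $L$ be any upper bound for the eigenvalues of $\Omega^{-1}A^TA$. Theorem 3.4 shows that $x^k$ converges to a solution, for every rank, in two cases:

- $L<3$, with any positive numbers of inner steps;
- $L\ge3$, with relative residuals at most $1/(3(1+L)^2)$.

Theorem 4.1 shows that the second bound is optimal up to a factor $6+o(1)$ as $L\to\infty$.

Section 2 states the algorithm, and Section 3 contains the convergence analysis. Section 4 gives examples on sharpness. Section 5 treats general convex constraints and penalties, and Section 6 lists what remains open.

## 2. Modulus Iteration with CGLS Inner Steps

We write $\|\cdot\|$ for the Euclidean norm and $\|a\|_N^2=a^TNa$ for a symmetric positive semidefinite $N$. Exact arithmetic is assumed throughout. The following is Algorithm 2.2 of [19] with the inner solver specified.

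**Algorithm 2.1. Modulus-Type Inner Outer CGLS Iteration**

1. Fix $z^0\in\mathbf R^n$ and a positive diagonal matrix $\Omega$.
2. For $k=0,1,2,\dots$
3. &emsp;Form $x^k=z^k+|z^k|$ and the vector $s^k$ in (1.2).
4. &emsp;Starting from zero, apply $j_k\ge1$ conjugate gradient (CG) steps with preconditioner $\Omega$ to (1.2), stopping earlier if the residual vanishes. Call the result $w^k$.
5. &emsp;Set $z^{k+1}=z^k+w^k$.
6. Endfor

Step 4 is mathematically CGLS for the inner least squares problem of [19], with columns scaled by $\Omega^{-1/2}$. For $\Omega=\omega I$ it is plain CGLS. For $\Omega=\omega\,\mathrm{diag}(A^TA)$ it is CGLS with the usual diagonal scaling. Exact solves are included by taking $j_k=n$. We say that step $k$ meets the tolerance $\gamma_k$ if

$$\|s^k-(\Omega+A^TA)w^k\|_{\Omega^{-1}}\le\gamma_k\|s^k\|_{\Omega^{-1}}. \tag{2.1}$$

The cone $\{Ax:x\ge0\}$ is closed and convex. Hence the solution set $X^*$ of (1.1) is nonempty, and $Ax^*$ is the same for all $x^*\in X^*$. So is the multiplier $\lambda^*=\nabla f(x^*)\ge0$. Put $f^*=f(x^*)$. By the Karush–Kuhn–Tucker conditions (cf. [19, Theorem 2.4]), $s^k=0$ exactly when $z^k$ belongs to

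$$Z^*=\{(x^*-\Omega^{-1}\lambda^*)/2:\ x^*\in X^*\}. \tag{2.2}$$

Replacing $A$, $z$, $x$ by $A\Omega^{-1/2}$, $\Omega^{1/2}z$, $\Omega^{1/2}x$ transforms the problem, the algorithm and (2.1) into those for $\Omega=I$. **All proofs therefore take $\Omega=I$.** Fix $L\ge\|A\|_2^2$ and set

$$\Lambda=1+L,\quad B=A^TA,\quad M=I+B,\quad G=BM^{-1}=I-M^{-1},\quad C=M^{-1}(I-B)=I-2G.$$

These matrices are symmetric and commute. Comparing eigenvalues gives

$$\|C\|_2\le1,\quad I-C^2=4BM^{-2},\quad G^2\preceq B\preceq\Lambda G,\quad 4G\preceq M\preceq\Lambda I,\quad G\preceq\Lambda BM^{-2}.$$

To every $z$ we attach the vectors

$$x=|z|+z,\qquad \mu=|z|-z,\qquad s=\mu-\nabla f(x),\qquad d=M^{-1}s.$$

Thus $d$ is the exact inner solution. Primes and superscripts on $z$ carry over to these vectors.

**Lemma 2.1.** *For any $z,z'$, put $w=z'-z$, $h=|z'|-|z|$, $p=x'-x=w+h$ and $q=\mu-\mu'=w-h$. Then*

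$$p^Tq=\|w\|^2-\|h\|^2\ge0, \tag{2.3}$$

$$s'=s-q-Bp,\qquad d'=d-w+Ch, \tag{2.4}$$

$$f(x')-f(x)\le p^Tq-s^Tp+\tfrac12\|p\|_B^2. \tag{2.5}$$

*Proof.* The vectors $x,\mu,x',\mu'$ are nonnegative, and $x^T\mu=x'^T\mu'=0$. Hence $p^Tq=\mu^Tx'+x^T\mu'\ge\mu^Tx'=\mu^Tp\ge0$. This gives (2.3). It also gives (2.5), because $f(x')-f(x)=(\mu-s)^Tp+\frac12\|p\|_B^2$. Finally, (2.4) follows from the definition of $s$ and from $q+Bp=Mw-(I-B)h$. ∎

## 3. Convergence Analysis

We first examine one step $z'=z+w$ of Algorithm 2.1. Denote the inner error and the inner residual by

$$u=d-w,\qquad r=Mu=s-Mw.$$

If $s\ne0$, then for some $j\ge1$ the space $\mathcal K=\mathrm{span}\{s,Bs,\dots,B^{j-1}s\}$ has dimension $j$, and $w\in\mathcal K$, $r\perp\mathcal K$; see [17]. In particular,

$$s^Tw=\|w\|_M^2,\qquad \|Mw\|^2=\|s\|^2+\|r\|^2. \tag{3.1}$$

If $s=0$, then $w=u=r=0$, and (3.1) still holds.

### 3.1. Structure of the inner residual

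The next lemma is a variant of two familiar facts: the collinearity of CG residuals for shifted systems [9], and the decrease of the Euclidean error in CG [10].

**Lemma 3.1.** *There are $\tau\in[0,L]$ and $y\in\mathbf R^n$ such that*

$$r=\tau w-By,\qquad \|y\|_B^2\le w^TBy=\tau\|w\|^2\le\|w\|_B^2. \tag{3.2}$$

*Moreover,*

$$\Lambda\,u^Tw\ge\|u\|_M^2. \tag{3.3}$$

*Proof.* If $s=0$, take $\tau=0$ and $y=0$. Otherwise write $w=\phi(B)s$ with $\deg\phi<j$. Then $r=\pi(B)s$, where $\pi(t)=1-(1+t)\phi(t)$.

Let $\Pi$ be the orthogonal projector onto $\mathcal K$. Let $0\le t_1\le\dots\le t_j\le L$ be the eigenvalues of $T=\Pi B|_{\mathcal K}$. The vector $s$ is cyclic for $T$, and $\pi(T)s=\Pi r=0$. Since $\pi(-1)=1$, it follows that

$$\pi(t)=\prod_{i=1}^j\frac{t_i-t}{1+t_i}.$$

Thus $0\le\pi(0)\le t_1/(1+t_1)$, and $\tau=\pi(0)/(1-\pi(0))$ lies in $[0,t_1]$. The polynomial $\tau\phi-\pi$ has degree at most $j$ and vanishes at $0$. Hence $\tau w-r=By$ for some $y\in\mathcal K$.

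Taking inner products with $w$ and $y$ gives $w^TBy=\tau\|w\|^2$ and $\|y\|_B^2=\tau w^Ty$. Since $\tau\le t_1$, every $a\in\mathcal K$ satisfies $\tau\|a\|^2\le\|a\|_B^2$. In particular $\tau\|w\|^2\le\|w\|_B^2$ and $\|y\|_B^2\le\sqrt\tau\,\|w\|\,\|y\|_B$. This proves (3.2).

Next, $1+t$ divides $\phi(t)-\phi(-1)$, so $M^{-1}w-\phi(-1)d\in\mathcal K$. Therefore

$$u^Tw=r^TM^{-1}w=\phi(-1)\,r^Td=\phi(-1)\,r^Tu=\phi(-1)\|u\|_M^2.$$

As $\phi(-1)=-\pi'(-1)=\sum_i(1+t_i)^{-1}\ge1/\Lambda$, we obtain (3.3). ∎

### 3.2. Distance to a solution

Fix $z^*\in Z^*$ and put

$$e=z-z^*,\quad v=|z|-|z^*|,\quad \bar p=x-x^*=e+v,\quad \bar q=\lambda^*-\mu=e-v,\quad \sigma=\bar p^T\bar q.$$

Lemma 2.1, applied to the pair $z^*,z$, yields

$$\sigma=\|e\|^2-\|v\|^2\ge0,\quad s=-\bar q-B\bar p,\quad d=Cv-e,\quad f(x)-f^*\le\sigma+\tfrac12\|\bar p\|_B^2. \tag{3.4}$$

The following estimate needs no assumption on the inner accuracy.

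**Lemma 3.2.** *Let $\nu=\max\{1,L-1\}$ and $D=\sigma+\|\bar p+w\|_B^2+\tau\|w\|^2$. Then*

$$(1+\tau)\left(\|e+w\|^2-\|e\|^2\right)\le-D+\nu\,\|\bar p+w\|_B\,\sqrt\tau\,\|w\|. \tag{3.5}$$

*Proof.* Put $a=\bar p+w$. From $2e=\bar p+\bar q$, $\bar q=-s-B\bar p$ and (3.1),

$$\|e+w\|^2-\|e\|^2=\bar p^Tw-a^TBw.$$

By (3.2), $s=(1+\tau)w+B(w-y)$. By (3.4), $\bar p^Ts=-\sigma-\|\bar p\|_B^2$. Hence

$$(1+\tau)\,\bar p^Tw=-\sigma-(a-w)^TB(a-y).$$

Substituting this and using $w^TBy=\tau\|w\|^2$, we find

$$(1+\tau)\left(\|e+w\|^2-\|e\|^2\right)=-D+a^TB(y-\tau w).$$

Finally, (3.2) and $0\le\tau\le L$ give

$$\|y-\tau w\|_B^2=\|y\|_B^2-2\tau^2\|w\|^2+\tau^2\|w\|_B^2\le\bigl(1+\tau(L-2)\bigr)\tau\|w\|^2\le\nu^2\tau\|w\|^2.$$

The Cauchy–Schwarz inequality completes the proof. ∎

If $L<3$, then $\nu<2$, and (3.5) implies

$$\|e+w\|^2\le\|e\|^2-\frac{2-\nu}{2\Lambda}\,D. \tag{3.6}$$

For any $L$, the last term of (3.5) is at most $\frac12D+\frac12\nu^2\|w\|_B^2$, so that

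$$\|e+w\|^2\le\|e\|^2-\frac{D}{2\Lambda}+\frac{\nu^2}{2}\|w\|_B^2. \tag{3.7}$$

For $L\ge3$ it therefore remains to bound $\sum_k\|w^k\|_B^2$.

### 3.3. A merit function for $L\ge3$

Define

$$V(z)=f(x)-\tfrac12\|d\|_M^2+\Lambda\|d\|^2+\tfrac45\|d\|_G^2.$$

The first two terms form an envelope function of the kind used for exact splitting methods in [12, 15]. Since $4G\preceq M\preceq\Lambda I$, we have $f(x)\le V(z)\le f(x)+\Lambda\|d\|^2$. By (3.4), $\|d\|$ and $\|\bar p\|$ are at most $2\|e\|$. Consequently,

$$0\le V(z)-f^*\le(1+2L+4\Lambda)\|e\|^2\le6\Lambda\|e\|^2. \tag{3.8}$$

**Lemma 3.3.** *If $L\ge3$ and $\|r\|\le\|s\|/(3\Lambda^2)$, then $V(z+w)\le V(z)-\frac18\|w\|_G^2$.*

*Proof.* We may assume $w\ne0$. Use the notation of Lemma 2.1 with $z'=z+w$, and set

$$\eta=\Lambda\|M^{-1}h\|_B^2\ge\|h\|_G^2,\qquad Q=\Lambda C-I=LI-2\Lambda G.$$

The eigenvalues of $G$ lie in $[0,L/\Lambda]$, so $\|Q\|_2\le L$. For every vector $a$,

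$$2|a^TGh|=2|a^TBM^{-1}h|\le\eta+\Lambda^{-1}\|a\|_B^2. \tag{3.9}$$

By (2.4), $d'=u+Ch=d-p+2M^{-1}h$. The second form and $p-d=h-u$ give

$$\|d'\|_M^2-\|d\|_M^2=-2s^Tp+\|p\|_M^2-4\|h\|_G^2+4u^Th.$$

Together with (2.5), this yields

$$f(x')-f(x)-\tfrac12\left(\|d'\|_M^2-\|d\|_M^2\right)\le p^Tq-\tfrac12\|p\|^2+2\eta-2u^Th.$$

The first form, together with $d=u+w$, (2.3) and $I-C^2=4BM^{-2}$, gives

$$\Lambda\left(\|d'\|^2-\|d\|^2\right)=-\Lambda p^Tq-4\eta+2\Lambda u^TCh-2\Lambda u^Tw.$$

Young's inequality gives

$$\tfrac45\|d'\|_G^2\le\|Ch\|_G^2+4\|u\|_G^2\le\eta+\|u\|_M^2.$$

Adding these three relations and applying (3.3), we obtain

$$V(z')-V(z)\le2u^TQh-Lp^Tq-\tfrac12\|p\|^2-\eta-\tfrac45\|d\|_G^2-\|u\|_M^2. \tag{3.10}$$

We claim that

$$2u^TQh\le Lp^Tq+\tfrac12\|p\|^2+\eta+\tfrac23\|d\|_G^2. \tag{3.11}$$

The first of the two cases below uses the tolerance. The second, where $w$ is nearly annihilated by $A$, uses (3.2) instead.

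*Case 1: $\|w\|^2<2L\|w\|_B^2$.* By (3.1),

$$\|s\|^2\le\|w\|^2+2\|w\|_B^2+\|Bw\|^2\le(3L+2)\|w\|_B^2\le3\Lambda^2\|w\|_G^2.$$

The tolerance and $\|u\|_G\le\|r\|$ then give

$$\Lambda\|r\|\le\|w\|_G/\sqrt3\le\|d\|_G/\sqrt3+\|r\|.$$

Hence $L^2\|r\|^2\le\frac13\|d\|_G^2$. Using $h=p-w$, $u^Tw\ge0$ and (3.9), we get

$$2u^TQh=2Lu^Tp-2Lu^Tw-4\Lambda u^TGh\le\tfrac12\|p\|^2+\eta+2L^2\|u\|^2+4\Lambda\|u\|_B^2.$$

Since $\Lambda\le L^2$ and $\|u\|^2+2\|u\|_B^2\le\|r\|^2$, the last two terms sum to at most $2L^2\|r\|^2\le\frac23\|d\|_G^2$. This proves (3.11) in this case.

*Case 2: $2L\|w\|_B^2\le\|w\|^2$.* Now (3.2) gives $\tau\le1/(2L)$ and $u=\tau w-G(y+\tau w)$. Hence

$$2u^TQh=2\tau L\,w^Th-2a^TGh,\qquad a=Qy+\tau(Q+2\Lambda I)w.$$

From $2w=p+q$ and $h=p-w$,

$$2\tau L\,w^Th=\tau L\left(\|p\|^2+p^Tq\right)-2\tau L\|w\|^2\le\tfrac12\|p\|^2+\tfrac12p^Tq-2\tau L\|w\|^2.$$

We also have $\|y\|_B\le\sqrt\tau\,\|w\|$ and $\sqrt\tau\,\|w\|_B\le\|w\|/(2L)$. As $Q$ commutes with $B$,

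$$\|a\|_B\le L\|y\|_B+\tau(3L+2)\|w\|_B\le\Bigl(L+\frac{3L+2}{2L}\Bigr)\sqrt\tau\,\|w\|\le\Bigl(L+\frac{11}6\Bigr)\sqrt\tau\,\|w\|.$$

For $L\ge3$ we have $(L+\frac{11}6)^2\le2L\Lambda$. Thus (3.9) gives $2|a^TGh|\le\eta+2\tau L\|w\|^2$, and (3.11) follows again.

By (3.10) and (3.11), $V(z)-V(z')\ge\frac2{15}\|d\|_G^2+\|u\|_M^2$. The lemma follows because

$$\|w\|_G^2\le\left(\|d\|_G+\tfrac12\|u\|_M\right)^2\le\left(\tfrac{15}2+\tfrac14\right)\left(\tfrac2{15}\|d\|_G^2+\|u\|_M^2\right).\qquad∎$$

### 3.4. Convergence for arbitrary rank

The three lemmas lead to the main result, which we state in the original variables.

**Theorem 3.4.** *Let $A$, $b$ and $z^0$ be arbitrary, let $\Omega$ be positive diagonal, and let $L\ge\|A\Omega^{-1/2}\|_2^2$. Suppose that Algorithm 2.1 is run under one of the following conditions:*

- *(a) $L<3$, and the numbers $j_k\ge1$ are arbitrary;*
- *(b) $L\ge3$, and every step satisfies (2.1) with $\gamma_k\le\dfrac1{3(1+L)^2}$.*

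*Then the following hold.*

*(i) The sequence $\{x^k\}$ converges to a solution of (1.1).*

*(ii) There is a constant $c(L)$, depending only on $L$, such that*

$$\sum_{k=0}^\infty\bigl(f(x^k)-f^*\bigr)\le c(L)\,\|z^0-z^*\|_\Omega^2\qquad\text{for all }z^*\in Z^*.$$

*In particular, $\min_{i\le k}f(x^i)-f^*=o(1/k)$.*

*(iii) If the columns of $A$ indexed by $J=\{i:\lambda_i^*>0\}$ are linearly independent, then $\{z^k\}$ and $\{x^k\}$ converge R-linearly. This applies whenever $A$ has full column rank, and whenever $Ax=b$ has a nonnegative solution.*

*Proof.* Take $\Omega=I$ and fix $z^*\in Z^*$. The constants $c_1,c_2,c_3$ below depend only on $L$. Under (b), Lemma 3.3 and (3.8) give

$$\sum_k\|w^k\|_B^2\le\Lambda\sum_k\|w^k\|_G^2\le48\Lambda^2\|e^0\|^2.$$

Apply (3.6) under (a) and (3.7) under (b). In both cases the increases of $\|e^k\|^2$ are summable, which is the quasi-Fejér property [4]. Summing the inequalities, we obtain

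$$\lim_{k\to\infty}\|z^k-z^*\|\ \text{ exists},\qquad \sum_kD_k\le c_1\|e^0\|^2. \tag{3.12}$$

*Proof of (ii).* By (3.2), $u=\tau M^{-1}w-Gy$, so $\|u\|\le(\sqrt L+1)\sqrt\tau\,\|w\|$. By (3.4),

$$2M^{-1}v^k=(\bar p^k+w^k)+u^k,\qquad e^{k+1}=Cv^k-u^k. \tag{3.13}$$

It follows that $\|u^k\|^2+\|v^k\|_B^2+\|e^{k+1}\|_B^2\le c_2D_k$. Therefore

$$\sum_k\left(\sigma_k+\|u^k\|^2+\|v^k\|_B^2+\|e^k\|_B^2\right)\le c_3\|e^0\|^2. \tag{3.14}$$

Since $\bar p^k=e^k+v^k$, the last inequality in (3.4) gives the asserted sum. The $o(1/k)$ bound follows because the sum over $k/2\le i\le k$ tends to zero.

*Proof of (i).* By (3.12) the sequence $\{x^k\}$ is bounded, and by (ii) its cluster points lie in $X^*$. Let $\hat x$ and $\tilde x$ be cluster points, and let $\hat z$ and $\tilde z$ be the corresponding points in (2.2).

By (3.12), $\|z^k-\hat z\|^2-\|z^k-\tilde z\|^2$ converges. Since $\hat z-\tilde z=(\hat x-\tilde x)/2$, so does $(\hat x-\tilde x)^Tz^k$. By (3.14), both $(x^k-\hat x)^T(\lambda^*-\mu^k)$ and $(x^k-\tilde x)^T(\lambda^*-\mu^k)$ tend to zero. Subtracting them shows that $(\hat x-\tilde x)^T\mu^k$ converges.

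As $x^k=2z^k+\mu^k$, the sequence $(\hat x-\tilde x)^Tx^k$ converges as well. Comparing its limits along the two subsequences gives $\|\hat x-\tilde x\|^2=0$.

*Proof of (iii).* For $i\notin J$ we have $z_i^*\ge0$. Then (3.13) and $C=I-2G$ give $z_i^{k+1}=|z_i^k|-(2Gv^k+u^k)_i$. Hence

$$|\bar q_i^{\,k+1}|=\mu_i^{k+1}\le2\,|(2Gv^k+u^k)_i|,\qquad i\notin J.$$

By the independence assumption, $a\mapsto(\|a\|_B^2+\sum_{i\notin J}a_i^2)^{1/2}$ is a norm on $\mathbf R^n$. Apply it to $\bar q^k=e^k-v^k$, and use $\|Gv^k\|\le\|v^k\|_B$, $\|\bar q^0\|\le2\|e^0\|$ and (3.14). This bounds $\sum_k\|\bar q^k\|^2$ by a multiple of $\|e^0\|^2$. Since $s^k=-\bar q^k-B\bar p^k$, we get $\sum_k\|s^k\|^2\le K\|e^0\|^2$, where $K$ depends only on $A$, $J$ and $L$.

The same argument can be started at any index and with any $z^*\in Z^*$. Thus

$$R_k:=\sum_{i\ge k}\|s^i\|^2\le K\,\mathrm{dist}(z^k,Z^*)^2.$$

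Robinson [16] proved that a multifunction whose graph is a finite union of polyhedra is locally upper Lipschitz. Applied at $0$ to the inverse of the piecewise affine map $z\mapsto s$, this gives $\beta,\delta>0$ such that $\mathrm{dist}(z,Z^*)\le\beta\|s\|$ whenever $\|s\|\le\delta$.

As $s^k\to0$, we have $R_k\le K\beta^2(R_k-R_{k+1})$ for all large $k$. Hence $R_k$ decays geometrically. By (3.1), $\|z^{k+1}-z^k\|\le\|s^k\|\le R_k^{1/2}$, which proves R-linear convergence. If $Ax=b$ has a nonnegative solution, then $\lambda^*=0$ and $J$ is empty. ∎

**Corollary 3.5.** *Statements (i) and (iii), and the summability of $f(x^k)-f^*$, hold for Algorithm 2.1 in each of the following cases:*

- *every step satisfies (2.1), and $\gamma_k\to0$ at any speed;*
- *$j_k\ge\frac12\sqrt{1+L}\,\ln\bigl(6(1+L)^{5/2}\bigr)$ for all $k$, where $L\ge\max\{3,\|A\Omega^{-1/2}\|_2^2\}$.*

*Proof.* In the first case, choose any valid $L\ge3$ and apply the theorem from an index after which (b) holds. In the second case, use the standard CG bound [17]

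$$\|u\|_M\le2\Bigl(\frac{\sqrt\Lambda-1}{\sqrt\Lambda+1}\Bigr)^{j_k}\|d\|_M.$$

It gives $\|r\|\le2\sqrt\Lambda\,\exp(-2j_k/\sqrt\Lambda)\,\|s\|\le\|s\|/(3\Lambda^2)$. ∎

The first case needs no knowledge of $L$, and it covers the nonsummable tolerances $10^{-2}/k$ used in [19].

To compare the two thresholds, take the dense test matrices of [19, Section 5.1] with extreme singular values $1$ and $10^{-4}$, and $\Omega=0.1I$. The bound in [19, Theorem 3.1] requires $\gamma_k<10^{-8}$. Theorem 3.4 allows $\gamma_k=1/363$, and this value does not change when the smallest singular value is reduced to zero.

## 4. Sharpness of the Conditions

In this section $\Omega=I$. By the *usual stopping rule* we mean that CGLS stops at the first step at which (2.1) holds. The first result shows that the order of the tolerance in Theorem 3.4 is optimal, even for matrices of full rank.

**Theorem 4.1.** *Let $\epsilon>0$. For every sufficiently large $L$ there are a nonsingular $A\in\mathbf R^{2\times2}$ with $\|A\|_2^2=L$ and vectors $b,z^0$ with the following property. For every constant tolerance $\gamma\in[(2+\epsilon)L^{-2},\frac12]$, Algorithm 2.1 with the usual stopping rule produces a periodic, nonconvergent sequence $\{x^k\}$.*

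The proof is given in Appendix A.

The second result shows that CGLS cannot be replaced by an arbitrary solver, and that the assumption in Theorem 3.4(iii) cannot be dropped. Let

$$A=\begin{bmatrix}1&1&0&0\\0&0&1&-1\end{bmatrix},\qquad b=\begin{bmatrix}-2\\0\end{bmatrix}. \tag{4.1}$$

Here $\|A\|_2^2=2$, $X^*=\{(0,0,c,c)^T:c\ge0\}$ and $\lambda^*=(2,2,0,0)^T$.

**Theorem 4.2.** *For the problem (4.1) the following hold.*

*(i) For each $\gamma\in(0,1)$ there are $z^0$ and corrections $w^k$, not produced by CGLS, that satisfy (2.1) with $\gamma_k=\gamma$ and keep $x^k$ fixed at a point outside $X^*$.*

*(ii) Let $0<\gamma_k/2\le\gamma_{k+1}\le\gamma_k\le10^{-2}$ and $\sum_k\gamma_k^2<\infty$. For some $z^0$, Algorithm 2.1 with the usual stopping rule gives $\mathrm{dist}(x^k,X^*)=\Theta(\gamma_k)$ and $f(x^k)-f^*=\Theta(\gamma_k^2)$.*

*Proof.* For $z=(-1+a,\,-1-a,\,1+t,\,1-t)^T$ with $0<|a|<1$ and $|t|<1$, we have

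$$s=(-2a,\,2a,\,-4t,\,4t)^T,\qquad f(x)-f^*=\mathrm{dist}(x,X^*)^2=8t^2.$$

The matrix $M$ has eigenvalue $1$ on $(1,-1,0,0)^T$ and eigenvalue $3$ on $(0,0,1,-1)^T$.

(i) Start with $a=\frac12$ and $t=\gamma/4$, and always take $w=(-2a,2a,0,0)^T$. This changes $(a,t)$ to $(-a,t)$. The residual has norm $\sqrt2\,\gamma\le\gamma\|s\|$.

(ii) Put $\theta=|t/a|$. One CG step has step length $(1+4\theta^2)/(1+12\theta^2)$ and relative residual $4\theta/(1+12\theta^2)$. If it is accepted, then

$$a'=-\frac{1-4\theta^2}{1+12\theta^2}\,a,\qquad t'=-\frac{3+4\theta^2}{1+12\theta^2}\,t.$$

Otherwise the second CG step is exact, and $(a',t')=(-a,-t/3)$.

Start with $a_0=\frac12$ and $\theta_0=\gamma_0$. We show by induction that $\gamma_k/12\le\theta_k\le2\gamma_k$. If one step is accepted, then $\theta_k\le0.26\gamma_k$ and $3\theta_k\le\theta_{k+1}\le3.01\theta_k$. If it is rejected, then $\theta_k>\gamma_k/4$ and $\theta_{k+1}=\theta_k/3$. In both cases $\gamma_k/12\le\theta_{k+1}\le\gamma_k$, which implies the claim for $k+1$.

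Moreover, $(1-16\theta_k^2)|a_k|\le|a_{k+1}|\le|a_k|$. Thus the iterates keep the assumed form. Since $\sum_k\theta_k^2<\infty$, the sequence $|a_k|$ has a positive limit, and so $|t_k|=\Theta(\gamma_k)$. ∎

Taking $\gamma_k=10^{-2}(k+1)^{-\rho}$ with $\frac12<\rho\le1$ gives objective errors of exact order $k^{-2\rho}$. Hence the exponent in the $o(1/k)$ bound of Theorem 3.4(ii) cannot be increased. The choice $\rho=1$ shows that the tolerances used in [19] can produce sublinear convergence.

## 5. Extension to General Convex Terms

Let $g:\mathbf R^n\to\mathbf R\cup\{+\infty\}$ be proper, closed and convex, and suppose that $f+g$ has a minimizer. Box constraints and $\ell_1$ penalties are examples. Redefine

$$x=\arg\min_a\left\{g(a)+\tfrac12\|a-2z\|^2\right\},\qquad \mu=x-2z,\qquad s=\mu-\nabla f(x). \tag{5.1}$$

With these definitions and $\Omega=I$, Algorithm 2.1 is the undamped Peaceman–Rachford method, with the resolvent of $\nabla f$ computed by CG started at $x^k$. Other step sizes are obtained by scaling $f+g$.

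**Theorem 5.1.** *Under condition (a) or (b) of Theorem 3.4, statements (i) and (ii) hold for the iteration defined by (5.1), with $f+g$ as the objective and $X^*$ as its set of minimizers.*

*Proof.* The vector $Ax^*$ is the same for all minimizers, by strict convexity of $f$ as a function of $Ax$. Hence so is $\lambda^*=\nabla f(x^*)$. The vector $x$ in (5.1) is characterized by $-\mu\in\partial g(x)$, so the zeros of $s$ are again given by (2.2).

Read $|z|$ as $(x+\mu)/2$. Then (2.3) expresses the monotonicity of $\partial g$, and (2.4) is unchanged. The subgradient inequality $g(x')-g(x)\le-\mu'^Tp$ gives (2.5) with $f+g$ on the left side.

The proofs of Lemmas 3.1–3.3 and of statements (i) and (ii) use only these facts and the lower semicontinuity of the objective. They therefore apply with $f+g$ in place of $f$ in (3.4) and in $V$. ∎

## 6. Concluding Remarks

With $\Omega$-preconditioned CGLS as the inner solver, the modulus-type iteration converges for matrices of any rank under a tolerance that depends only on $L$. For large $L$, the threshold for constant tolerances lies between $1/(3(1+L)^2)$ and $(2+o(1))L^{-2}$.

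We have not determined the exact constant, nor whether $3$ is the largest bound for which the inner step counts may be arbitrary. The analysis does not cover rounding errors, or unpreconditioned CGLS with a nonscalar $\Omega$. For matrices of full column rank, [19, Theorem 3.1] remains useful, since it allows any inner solver and can permit a larger tolerance when $A$ is well conditioned.

## Appendix A. Construction of the periodic orbit in Theorem 4.1

We first work in an eigenbasis. Let $\bar B=\mathrm{diag}(L^{-2},L)$, $M=I+\bar B$ and $C=M^{-1}(I-\bar B)$. For $\xi\in[1,3]$ put $d=(\xi/L,1)^T$ and $s=Md$. All $O$-terms refer to $L\to\infty$ and are uniform in $\xi$.

One CG step gives $w=\alpha s$ with $\alpha=\|s\|^2/\|s\|_M^2=\Lambda^{-1}(1+O(L^{-4}))$. Hence $u=d-w=(\xi/L+O(L^{-2}),\,O(L^{-4}))^T$, and

$$\|Mu\|/\|s\|=\bigl(\xi+O(L^{-1})\bigr)L^{-2}. \tag{A.1}$$

Up to errors $O(L^{-2})$ in each entry,

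$$w=(0,1)^T,\qquad C=\mathrm{diag}(1,\,-1+2/L),\qquad C^{-1}d=(\xi/L,\,-1-2/L)^T.$$

We look for a matrix $S=\begin{bmatrix}a_1&a_2\\a_2&-a_1\end{bmatrix}$ with

$$u+CSw+SC^{-1}d=0. \tag{A.2}$$

This is a linear system for $(a_1,a_2)$. Up to errors $O(L^{-2})$ in its coefficients and right sides, it reads

$$\frac\xi L\,a_1-\frac2L\,a_2=-\frac\xi L,\qquad 2a_1+\frac\xi L\,a_2=0.$$

After the first equation is multiplied by $L$, the determinant is $4+O(L^{-1})$. For large $L$ there is thus a unique solution, continuous in $\xi$, and it equals $(0,\xi/2)+O(L^{-1})$.

By the intermediate value theorem we can fix $\xi\in(1,3)$ with $a_1^2+a_2^2=1$. Then $S$ is a reflection, $\xi=2+O(L^{-1})$ and $a_2=1+O(L^{-1})$. The second equation gives $a_1=-1/L+O(L^{-2})$.

Put $d'=u+CSw$. By (A.2) and $S^2=I$ we have $CSd'=-d$. Hence

$$(CS-I)w=d'-d,\qquad (CS-I)d'=-d-d'. \tag{A.3}$$

Furthermore $d'=(1+O(L^{-1}),\,-1/L+O(L^{-2}))^T$, so $Md'=(1,-1)^T+O(L^{-1})$. One CG step for this right side leaves the residual $(1,1)^T+O(L^{-1})$.

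Now let $L$ be large and $\gamma\in[(2+\epsilon)L^{-2},\frac12]$. By (A.1), for the right sides $\pm Md$ the usual stopping rule accepts one step and returns $\pm w$. For the right sides $\pm Md'$ it rejects the first step, and the second step returns the exact solution $\pm d'$.

It remains to realize these data as an NNLS problem. Write $S=U\,\mathrm{diag}(1,-1)\,U^T$ with $U$ orthogonal, and set $A=\bar B^{1/2}U$. Take $z^*=(N,-N)^T$ with $N>0$, and choose $b$ so that $s$ vanishes at $z^*$. This is possible because $A$ is nonsingular.

In the quadrant $z_1>0>z_2$ we have $U|z|=SUz$. By (3.4), the exact inner solution there is $U^T(CS-I)U(z-z^*)$. Since $\|CS\|_2<1$, we may define

$$e^0=U^T(CS-I)^{-1}d,\qquad e^1=U^T(CS-I)^{-1}d'.$$

Choose $N$ so large that $z^*\pm e^0$ and $z^*\pm e^1$ lie in that quadrant. CG is invariant under orthogonal changes of basis. Hence, by (A.3), the iteration started at $z^0=z^*+e^0$ runs through the cycle

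$$z^*+e^0\ \to\ z^*+e^1\ \to\ z^*-e^0\ \to\ z^*-e^1\ \to\ z^*+e^0.$$

The vectors $d$ and $d'$ are linearly independent for large $L$, so at least one of $e^0,e^1$ has a nonzero first component. Since $x_1^k=2z_1^k$, the sequence $\{x^k\}$ does not converge. ∎
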